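\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Sharp Bounds on the Absorbing Sets, Stopping Sets and Trapping Sets that Persist in Random Quasi-Cyclic LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an unstructured random low-density parity-check (LDPC) code, every fixed connected trapping set with more than one cycle disappears as the block length grows. This is false for quasi-cyclic (QC) codes. We study the structures that persist in random cyclic liftings of a fixed base graph without parallel edges, as the lifting degree tends to infinity, and prove a general lower bound on their size. For fully connected base graphs with degrees $d_c>d_v\geq 3$, the following hold with probability tending to one. The smallest absorbing set has exactly $\binom{d_v+1}{(d_v+1)/2}$ variable nodes if $d_v$ is odd, and exactly $24$ if $d_v=4$. No cyclic lifting does better. For even $d_v\geq6$, the size is determined within a factor $(d_v+6)/8$. The smallest stopping set has $(d_v+1)!$ variable nodes. Every trapping set of bounded size with fewer than $6(d_v-2)$ unsatisfied checks is within distance five of a codeword. This gives, for every $b$, the exact size of the smallest leafless elementary trapping set with at most $b$ unsatisfied checks. That size falls from at least $(d_v+1)!-5$ to $6$ when $b$ reaches $6(d_v-2)$.
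\end{abstract}

\section{Introduction}

The error floor of an LDPC code is attributed to small subgraphs of its Tanner graph, known as {\em trapping sets (TSs)}. A TS with $a$ variable nodes and $b$ unsatisfied check nodes is in the $(a,b)$ class. The relevant category depends on the channel and the decoder. It consists of {\em stopping sets (SSs)} for erasure decoding~\cite{Di}, {\em absorbing sets (ABSs)} for bit-flipping and quantized decoders~\cite{Dol}, and mostly {\em leafless elementary TSs (LETSs)} for soft decoding of variable-regular codes~\cite{HB}.

Dehghan and Banihashemi~\cite{DB} described these structures in unstructured random ensembles. The average multiplicity of a connected structure tends to infinity, a constant, or zero, according as it has no cycle, one cycle, or several. In particular, ABSs of bounded size disappear once the variable degree $d_v$ is at least four.

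Most LDPC codes in use are QC, and for them this description fails. A cyclic lifting of a fully connected base graph has girth at most $12$~\cite{Fos} and minimum distance at most $(d_v+1)!$~\cite{MD,SV}, however large the lifting degree $N$ is. The average number of cycles of a given length can be linear in $N$~\cite{DBc}. Much effort has gone into choosing liftings that avoid given TSs, usually all LETSs in a range $a\leq a_{\max}$, $b\leq b_{\max}$~\cite{ABA,KB}. This raises a basic question: which TSs disappear when $N$ is large, and which does the QC structure keep?

For codewords, the answer is known. Kasai~\cite{Kas} recently proved that a random lifting of a fully connected base graph has minimum distance $(d_v+1)!$ with probability $1-O(1/N)$. A closely related theorem on determinantal ideals is due to Draisma, Kahle and Wiersig~\cite{DKW}. These results concern solutions of linear equations, whereas SSs and ABSs are defined by inequalities on degrees. For TSs, the general lower bounds come from the girth (see~\cite{cage}), and at girth $12$ they are only polynomial in $d_v$. The smallest ABSs are known for array codes with $d_v\leq4$~\cite{Dol}. Karimi and Banihashemi~\cite{KB} showed that, in liftings of fully connected base graphs with girth at least six, there is no elementary TS with odd $a$ and $b<\min(a,d_v)$.

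In this paper, the base graph is fixed and has no parallel edges, and $N\to\infty$. We first show that the three behaviors of~\cite{DB} are replaced by two. With probability tending to one, a fixed connected structure is either absent or has multiplicity of order $N$. Our main result, Theorem~\ref{main}, bounds the size of the structures of the second kind from below. For fully connected base graphs, the bound is attained at a sequence of multinomial coefficients, with SSs at one end and, for odd $d_v$, ABSs at the other. Our second result, Theorem~\ref{near}, shows for fully connected base graphs that a persistent TS with small $b$ is a slightly perturbed codeword. It determines exactly which ranges $(a_{\max},b_{\max})$ are free of LETSs in a random lifting.

Table~\ref{sum} summarizes the consequences. For even $d_v\geq6$, we do not obtain the exact size of the smallest ABS.

\begin{table}[ht]
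\centering
\caption{Smallest TSs, with probability $1-O(1/N)$, in a random cyclic lifting of the fully connected base graph with $d_c>d_v\geq3$}
\label{sum}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l||c|}
\hline
TS type & Condition & Smallest size\\ \hline
ABS & $d_v$ odd & $\binom{d_v+1}{(d_v+1)/2}$\\
 & $d_v=4$ & $24$\\
 & $d_v\geq6$ even & between $\binom{d_v+2}{d_v/2+1}$ and $(\frac{d_v}{2}+2)\binom{d_v}{d_v/2}$\\ \hline
SS & & $(d_v+1)!$\\ \hline
LETS with & $b_{\max}<d_v$ & $(d_v+1)!$\\
$b\leq b_{\max}$ & $d_v\leq b_{\max}<6(d_v-2)$ & $(d_v+1)!-\lfloor (b_{\max}-2)/(d_v-2)\rfloor$\\
 & $b_{\max}\geq6(d_v-2)$ & $6$\\ \hline
\end{tabular}
\end{table}

Section~\ref{defs} gives the definitions. Section~\ref{mult} treats the multiplicity of an arbitrary structure, and Section~\ref{size} proves the bound on its size. The bound is applied to SSs and ABSs in Section~\ref{abs}, and to LETSs in Section~\ref{lets}. Section~\ref{num} lists numerical values, and Section~\ref{conc} concludes.

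\section{Definitions and notations}
\label{defs}

For a finite set $S$ of variable nodes of a Tanner graph $G$, let $G(S)$ be the subgraph formed by $S$, its neighbors, and the edges between them. Let $\partial S$ be the set of {\em unsatisfied} checks, those of odd degree in $G(S)$. Then $S$ is an $(a,b)$ TS with $a=|S|$ and $b=|\partial S|$. We write $+$ for symmetric difference, so that $\partial(S+S')=\partial S+\partial S'$. We call $S$ a {\em codeword} if $\partial S=\emptyset$.

A check of $G(S)$ is {\em private} if its degree is one, and {\em shared} otherwise. The number of shared checks of $v\in S$ is $d_S(v)$. A nonempty set is an {\em SS} if it has no private check. It is {\em elementary} if its checks have degree at most two, and an {\em LETS} if, in addition, $d_S(v)\geq2$ for all $v\in S$. It is an {\em ABS} if each of its variable nodes has more satisfied than unsatisfied checks. An ABS is {\em fully absorbing} if this also holds for all variable nodes outside it.

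For $t\geq0$ and $h\geq1$, a {\em $[t,h]$-set} is a finite nonempty set in which every variable node has at least $t$ shared checks and fewer than $h$ private checks.

We call the check nodes of the base graph {\em rows} and its variable nodes {\em columns}. Its edge set $E$ consists of pairs $(i,j)$ of a row and a column. The base graph is {\em fully connected} if it has $d_v$ rows, $d_c$ columns, and all $d_vd_c$ edges. For $p\in\Z_N^E$, the {\em cyclic lifting} $G$ has variable nodes $(j,x)$ and check nodes $(i,z)$, with $x,z\in\Z_N$. For each $(i,j)\in E$, the node $(j,x)$ is joined to $(i,x+p_{ij})$. In a {\em random} lifting, $p$ is uniform.

We also use an infinite Tanner graph $\tG$, a disjoint union of copies of the maximal abelian cover of the base graph~\cite{Sun}. Its variable nodes are $(j,x)$ and its check nodes are $(i,z)$, where now the {\em positions} $x,z$ lie in $\Z^E$. For each $(i,j)\in E$, the node $(j,x)$ is joined to $(i,x+e_{ij})$, where $e_{ij}$ is a unit vector. We view positions as matrices. A check has at most one neighbor in each column, and
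\begin{equation}\label{share}
(j,x)\text{ and }(j',x')\text{ have a common check in row }i\iff x'=x+e_{ij}-e_{ij'}.
\end{equation}
Replacing each position $x$ by $\langle p,x\rangle\bmod N$ defines a covering map $\pi:\tG\to G$.

A lifting is {\em $M$-generic} if $\langle p,z\rangle\not\equiv0\pmod N$ for every nonzero $z\in\Z^E$ that has zero row sums, zero column sums, and $\|z\|_1\leq2M$.

\section{Asymptotic Multiplicity of an Arbitrary Local Structure in QC Ensembles}
\label{mult}

The following lemma is the usual cycle condition of~\cite{Fos}. An argument of this kind is used for codewords in~\cite{Kas}.

\begin{lem}\label{transfer}
For fixed $M$, a random lifting is $M$-generic with probability $1-O(1/N)$. In an $M$-generic lifting, every $G(S)$ with $|S|\leq M$ is the isomorphic image under $\pi$ of some $\tG(\widetilde S)$. Conversely, if $\tG(\widetilde S)$ is connected and $|\widetilde S|\leq M$, then $\pi$ maps it isomorphically onto $G(\pi(\widetilde S))$.
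\end{lem}

\begin{proof}
There are boundedly many vectors $z$ to consider. Each satisfies $\langle p,z\rangle\equiv0$ with probability at most $2M/N$.

A closed walk in the base graph lifts to a walk in $\tG$ whose ends differ by a vector $z$ with zero row and column sums. The norm $\|z\|_1$ is at most the length of the walk. A path or cycle with at most $M$ variable nodes has length at most $2M$. Hence every cycle of $G(S)$ lifts to a cycle, so each component of $G(S)$ lifts isomorphically. We separate the lifted components by translations in $N\Z^E$. For the same reason, $\pi$ cannot identify two nodes of a connected $\tG(\widetilde S)$ with $|\widetilde S|\leq M$.
\end{proof}

Let $\cS$ be a connected Tanner graph with $a\geq1$ variable nodes, and let $X_\cS$ be the number of sets $S$ with $G(S)\cong\cS$. A {\em labeling} $\varphi$ is a homomorphism from $\cS$ to the base graph that sends variable nodes to columns and is bijective on the edges at each variable node.

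Fix a rooted spanning tree of $\cS$. Give the root position $0$, and extend along the tree by $x(c)=x(v)+e_{\varphi(c)\varphi(v)}$, where $v$ is a variable node and $c$ a check. Let $W_\varphi$ be the rational span of the vectors $x(v)+e_{\varphi(c)\varphi(v)}-x(c)$ over all edges of $\cS$. Call $\varphi$ {\em admissible} if $x(u)-x(u')\notin W_\varphi$ whenever $u\neq u'$ and $\varphi(u)=\varphi(u')$.

\begin{theo}\label{count}
Let $N\to\infty$ through primes. If $\cS$ has no admissible labeling, then $X_\cS=0$ for large $N$. Otherwise, let $r$ be the least value of $\dim W_\varphi$ over admissible labelings, and let $c_\cS$ be the number of admissible labelings attaining it, divided by $|\mathrm{Aut}(\cS)|$. Then
\[
\mathbf{E}(X_\cS)=\big(c_\cS+O(1/N)\big)N^{1-r}.
\]
If $r\geq1$, then $X_\cS=0$ with probability $1-O(N^{-r})$. If $r=0$, then $X_\cS=c_\cS N$ with probability $1-O(1/N)$.
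\end{theo}

\begin{proof}
The number of isomorphisms from $\cS$ onto subgraphs $G(S)$ is $|\mathrm{Aut}(\cS)|X_\cS$. Each is determined by a labeling and one of $N$ images of the root. Such a choice gives an isomorphism exactly when $p$ is orthogonal modulo $N$ to the generators of $W_\varphi$, and to none of the differences $x(u)-x(u')$ above.

For large prime $N$, the finitely many integer matrices involved have the same rank modulo $N$ as over $\mathbb{Q}$. The event is therefore impossible for an inadmissible labeling, and has probability $N^{-\dim W_\varphi}(1-O(1/N))$ for an admissible one. This gives the expectation.

For prime $N>a$, cyclic shifts act freely on sets of size $a$, so $N$ divides $X_\cS$. Markov's inequality gives the claim for $r\geq1$. In an $a$-generic lifting, exactly the admissible labelings with $W_\varphi=0$ contribute, which gives the claim for $r=0$.
\end{proof}

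The cycle rank of $\cS$, which governs the multiplicity in~\cite{DB}, is thus replaced by $r$, which can be much smaller. We have $r=0$ exactly when $\cS$ occurs in $\tG$. We call such structures {\em persistent}.

\section{Minimum Size of a Persistent Structure}
\label{size}

\subsection{Main Result}

Define
\[
\Phi_h(t)=\binom{2t}{t}\quad(0\leq t\leq h),\qquad
\Phi_h(t)=\binom{t+h}{h}\Phi_h(t-h)\quad(t\geq h).
\]
If $h$ divides $t$, then $\Phi_h(t)=(t+h)!/(h!)^{1+t/h}$. In particular, $\Phi_1(t)=(t+1)!$.

\begin{theo}\label{main}
For any base graph without parallel edges, every $[t,h]$-set $S$ of $\tG$ satisfies
\begin{equation}\label{maineq}
|S|\ \geq\ \sum_{v\in S}2^{\,t-d_S(v)}\ \geq\ \Phi_h(t).
\end{equation}
In particular, if $S$ is finite and nonempty and $d_S(v)\geq t$ for all $v\in S$, then the sum is at least $\binom{2t}{t}$.
\end{theo}

The last statement follows by taking $h$ large. The weights in (\ref{maineq}) are needed for the induction to close. We start with two lemmas. The first adapts the edge-isoperimetric inequality of the hypercube~\cite{Har}.

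\begin{lem}\label{cube}
Every finite nonempty set $S$ of variable nodes of $\tG$ satisfies
\[
\sum_{v\in S}2^{-d_S(v)}\geq1,\qquad\sum_{v\in S}d_S(v)\leq|S|\log_2|S|.
\]
\end{lem}

\begin{proof}
Use induction on $|S|$. Both claims are clear if no check is shared. Otherwise, by (\ref{share}), some coordinate $x_{ij}$ is not constant on $S$. Split $S$ into nonempty parts $S_1,S_2$ by a threshold on it.

Only checks of row $i$ can meet both parts. So each variable node loses at most one shared check, and the first sum is at least $\frac12+\frac12$. At most $\min(|S_1|,|S_2|)$ checks meet both parts, and each causes at most one loss in each part. The second claim follows from
\[
a_1\log_2a_1+a_2\log_2a_2+2\min(a_1,a_2)\leq(a_1+a_2)\log_2(a_1+a_2).\qedhere
\]
\end{proof}

\begin{lem}\label{phi}
For $1\leq k\leq\min(h,t)$, we have $\binom{t+k}{k}\Phi_h(t-k)\geq\Phi_h(t)$. The inequality is strict if $t\leq h$ and $k\leq t-2$.
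\end{lem}

\begin{proof}
Put $f(k)=\binom{t+k}{k}\binom{2t-2k}{t-k}$ for $0\leq k\leq t$. Then
\[
\frac{f(k+1)}{f(k)}-1=\frac{(t-k-1)(t-3k-2)}{(k+1)(4t-4k-2)}.
\]
So $f$ is unimodal, and its minimum on an interval is attained at an endpoint. Also $f(0)=f(t-1)=f(t)=\binom{2t}{t}$, and both $f(1)$ and $f(t-2)$ exceed this value when $t\geq3$. This settles the case $t\leq h$.

Suppose $h<t<h+k$, and put $r=t-h$. The claim is $f(k)\geq f(h)$. Since $r<k\leq h$, it suffices to show that
\[
\frac{f(r)}{f(h)}=\frac{(h+2r)!\,(2h)!\,r!}{(2h+r)!\,(2r)!\,h!}\geq1.
\]
The fraction of factorials equals one at $h=r$. Increasing $h$ by one, with $r$ fixed, multiplies it by $1+r(4h+1-r)/[(2h+r+1)(2h+r+2)]>1$.

Finally, if $t\geq h+k$, induction on $t$, applied at $t-h$, gives
\[
\frac{\Phi_h(t)}{\binom{t+k}{k}\Phi_h(t-k)}\leq\prod_{u=t-k+1}^{t}\frac{(u+h)(u+k-h)}{u(u+k)}\leq1.\qedhere
\]
\end{proof}

\subsection{The Column Graph}

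Let $S$ be a $[t,h]$-set with $t\geq1$, and fix a column $j$ that meets $S$. The {\em projection} of a node is the $j$th column of its position. Let $A_\xi$ be the set of nodes of $S$ in column $j$ with projection $\xi$. Let $B_\eta$ be the set of nodes of $S$ in the other columns with projection $\eta$.

By (\ref{share}), two nodes outside column $j$ with a common check lie in the same $B_\eta$. A node of $A_\xi$ can share its row-$i$ check only with nodes of $B_{\xi+e_i}$. If some node of $A_\xi$ does so, join $A_\xi$ and $B_{\xi+e_i}$ by one edge with {\em label} $i$. This defines the bipartite {\em column graph} $\Gamma$ on the nonempty sets $A_\xi$ and $B_\eta$. The labels at each vertex are distinct.

For an edge under consideration, we write $A,B$ for its ends, $\Lambda(A),\Lambda(B)$ for their label sets, and $s=|\Lambda(A)|$, $k=|\Lambda(B)|$. Two facts follow from the construction:
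\begin{itemize}
\item[(a)] Every $v\in A$ satisfies $t\leq d_S(v)\leq s$.
\item[(b)] A check of $v\in B$ in a row outside $\Lambda(B)$ has no neighbor in $S\setminus B$.
\end{itemize}
Call the edge {\em split} if its own label is the only element of $\Lambda(A)\cap\Lambda(B)$. In that case, the nodes of $A$ have private checks in the other $k-1$ rows of $\Lambda(B)$, so $k\leq h$. Put
\[
P=\frac{(s-1)!\,(k-1)!}{(s+k-1)!}
\]
for a split edge, and $P=0$ for any other edge. The next lemma is proved by a random ordering, as in the standard proof of the set-pair inequality of Bollob\'as~\cite{Bol}.

\begin{lem}\label{order}
The sum of $P$ over the edges of $\Gamma$ is at least one.
\end{lem}

\begin{proof}
Give the rows independent uniform weights $w_i\in[0,1]$. Choose an edge $A_\xi B_\eta$ that maximizes $\langle w,\xi+\eta\rangle$, and let $i$ be its label. We have $\xi+\eta=2\xi+e_i=2\eta-e_i$. Hence $w_i$ is the largest weight in $\Lambda(A_\xi)$ and the smallest in $\Lambda(B_\eta)$. A given edge has this property with probability exactly $P$, and some edge always has it.
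\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We use induction on $t$, for all base graphs at once. The case $t=0$ is Lemma~\ref{cube}. Let $t\geq1$, put $\omega(v)=2^{t-d_S(v)}\leq1$, and extend $\omega$ additively to sets. For an edge of $\Gamma$, put
\[
V=\binom{s+k-1}{s}\omega(A)+\binom{s+k-1}{k}\omega(B).
\]
Distributing the weight of each vertex equally among its edges gives
\begin{equation}\label{account}
\omega(S)\geq\sum_{\text{edges}}\Big(\frac{\omega(A)}{s}+\frac{\omega(B)}{k}\Big)\geq\sum_{\text{split edges}}PV.
\end{equation}
By Lemma~\ref{order}, it suffices to prove $V\geq\Phi_h(t)$ for every split edge. Fix one, with label $i$.

\noindent\underline{Case $k\leq t$:} By Lemma~\ref{phi}, it suffices to prove
\begin{equation}\label{value}
V\geq\binom{t+k}{k}\Phi,\qquad\text{where }\Phi=\Phi_h(t-k).
\end{equation}
Partition $B$ into {\em blocks} according to the entries of the position in the rows of $\Lambda(B)$. For $v\in B$, let $d'(v)$ be the number of its shared checks outside these rows. By (b) and (\ref{share}), those checks are shared within the block of $v$.

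After the rows of $\Lambda(B)$ are deleted from the base graph, each block is therefore a $[t-k,h]$-set. Put $\omega'(v)=2^{t-k-d'(v)}\leq1$. By induction, each block has $\omega'$-weight at least $\Phi$. Moreover, $\omega(v)\geq\omega'(v)$, and $\omega(v)\geq2\omega'(v)$ if $v$ has no shared check in row $i$.

If $s>t$, the second term of $V$ already gives (\ref{value}). Let $s=t$. Then $\omega(A)=|A|$ by (a), and (\ref{value}) reads
\begin{equation}\label{goal}
k|A|+t\,\omega(B)\geq(t+k)\Phi.
\end{equation}
If there are at least two blocks, then $t\,\omega(B)\geq2t\Phi\geq(t+k)\Phi$.

Suppose there is one block. By (\ref{share}), no two nodes of $B$ have a common check in row $i$. Let $B_1$ be the set of nodes of $B$ with a shared check in row $i$. They share these checks with distinct nodes of $A$, so $|A|\geq|B_1|\geq\omega'(B_1)$. Therefore
\[
k|A|+t\,\omega(B)\geq(k+t)\,\omega'(B_1)+2t\,\omega'(B\setminus B_1)\geq(t+k)\Phi,
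\]
which is (\ref{goal}).

\noindent\underline{Case $k>t$:} Here $h>t$, so $\Phi_h(t)=\binom{2t}{t}$. By (a), $\omega(A)\geq2^{t-s}$. By (b), $d_S(v)\leq d_B(v)+k$ on $B$, so Lemma~\ref{cube} gives $\omega(B)\geq2^{t-k}$. Hence
\[
V\geq2^t\big(g(s,k)+g(k,s)\big),\qquad g(s,k)=2^{-s}\binom{s+k-1}{s}.
\]
We have $g(u+1,k)/g(u,k)=(u+k)/(2u+2)\geq1$ for $u\leq k-2$. If $s<k$, it follows that
\[
g(s,k)\geq g(t,k)\geq g(t,t+1)=2^{-t}\binom{2t}{t}.
\]
The case $s>k$ is symmetric. If $s=k$, the two terms add up to $2^{-s}\binom{2s}{s}\geq2^{-t}\binom{2t}{t}$. This completes the proof.\hfill$\square$

The variable nodes of a cycle each have two shared checks. So Theorem~\ref{main} includes the known fact that a cycle of $\tG$ has at least six variable nodes, which we use below.

\section{Stopping Sets and Absorbing Sets}
\label{abs}

Theorem~\ref{main} and Lemma~\ref{transfer} apply to regular and irregular codes alike.

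\begin{cor}\label{irregular}
Fix a base graph without parallel edges and with minimum variable degree $d\geq1$, and put $t=\lfloor d/2\rfloor+1$. With probability $1-O(1/N)$, every SS of a random lifting has size at least $(d+1)!$, and every ABS has size at least $\binom{2t}{t}$.
\end{cor}

From now on, the base graph is fully connected with $d_c>d_v\geq3$, and {\em generic} means $(d_v+1)!$-generic.

\subsection{Stopping Sets (SS) and Their Relaxations}

For $m\leq d_v$, associate with a word $u=(u_0,\ldots,u_m)$ of columns the variable node
\[
\Big(u_0,\ \sum_{i=1}^me_{iu_i}\Big)
\]
of $\tG$. Two distinct words of the same length have a common check in row $i$ exactly when $i\leq m$ and they differ by the exchange of $u_0$ and $u_i$. Every set of such words is thus elementary. The resulting graphs are known in combinatorics as star transposition graphs~\cite{GMM}. For $d_v+1$ distinct letters, the words form the codeword of~\cite{MD}.

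\begin{theo}\label{multi}
Let $d_v+1=Kh$ with integers $K\geq2$ and $h\geq1$. In a generic lifting, the smallest nonempty set in which every variable node has fewer than $h$ private checks has size exactly
\[
\frac{(d_v+1)!}{(h!)^K}.
\]
Every cyclic lifting has such a set of at most this size. In particular, the smallest SS of a generic lifting has size $(d_v+1)!$.
\end{theo}

\begin{proof}
The lower bound follows from Lemma~\ref{transfer} and Theorem~\ref{main} with $t=(K-1)h$. For the upper bound, take all words of length $d_v+1$ in which $K$ fixed letters occur $h$ times each. Each word has exactly $h-1$ private checks. The neighbors of a check lie in different columns, so shared checks remain shared under $\pi$ in every lifting.
\end{proof}

The case $h=1$ contains the value of the minimum distance found in~\cite{Kas}.

\subsection{Absorbing Sets (ABS)}

\begin{theo}\label{absorb}
Let $a^*$ be the size of the smallest ABS of a generic lifting.
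\begin{enumerate}
\item[(i)] If $d_v=2t-1$, then $a^*=\binom{2t}{t}$. It is attained by an elementary fully absorbing set in the $(a^*,(t-1)a^*)$ class. If also $d_v\geq5$ and $N>a^*$ is prime, there are exactly $N\binom{d_c}{2}$ ABSs of size $a^*$, and they are all isomorphic.
\item[(ii)] If $d_v=4$, then $a^*=24$.
\item[(iii)] If $d_v=2t-2$, then $\binom{2t}{t}\leq a^*\leq(t+1)\binom{2t-2}{t-1}$. The ratio of these bounds is less than $(d_v+6)/8$.
\end{enumerate}
In cases (i) and (ii), every cyclic lifting, for every $N$, has an ABS of size at most $a^*$.
\end{theo}

The proof requires a closer look at the column graph.

\begin{lem}\label{pair}
Suppose that an edge of the column graph of a $[t,h]$-set has $k=t-1$ and $|A|=|B|=2$. Then the positions of the two nodes of $A$ differ in exactly two rows, one of which is the label of the edge. Hence at most two such edges meet $A$.
\end{lem}

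\begin{proof}
By (b), the two nodes of $B$ share a check in some row $r\notin\Lambda(B)$. They have no other common check, since $\tG$ has no $4$-cycle. Each of them must therefore share a check with column $j$ in every row of $\Lambda(B)$, including the label $i$. Let $j'\neq j''$ be their columns. By (\ref{share}), the two nodes of $A$ differ by $\pm(e_{rj'}-e_{rj''}+e_{ij''}-e_{ij'})$.
\end{proof}

\begin{pro}\label{unique}
Let $d_v=2t-1\geq5$. Every $[t,t]$-set of $\tG$ of size $\binom{2t}{t}$ is a translate of the set of words in which two letters occur $t$ times each.
\end{pro}

\begin{proof}
By Theorem~\ref{main}, $\tG(S)$ is connected and $\omega\equiv1$. Fix a column $j$ that meets $S$. Equality holds throughout (\ref{account}). So $\Gamma$ has no isolated vertex, and every edge is split with $V=\binom{2t}{t}$. By (\ref{value}) and Lemma~\ref{phi}, $k\in\{t-1,t\}$.

If $k=t$, then $s=t$, since $s+k-1\leq d_v$. The value of $V$ forces $|A|=|B|=1$. If $k=t-1$, then $|B|\geq2$ by (b), and $s>t$ would make $V$ too large. So $s=t$ and $(t-1)|A|+t|B|=4t-2$, which forces $|A|=|B|=2$. All $t\geq3$ edges at $A$ would then be of this second kind, contrary to Lemma~\ref{pair}.

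Thus every vertex of $\Gamma$ is a single node, and $s=k=t$. Every shared check has degree two and a neighbor in column $j$. As this holds for every column that meets $S$, there are exactly two such columns.

For each edge $A_\xi B_\eta$, the two label sets cover all rows and meet only in its label. With $\mathbf 1$ denoting indicator vectors, this gives
\[
\xi+\mathbf 1_{\Lambda(A_\xi)}-\mathbf 1=\eta-\mathbf 1_{\Lambda(B_\eta)}.
\]
By connectivity, this vector is the same for all edges, and we translate $S$ to make it zero. Each $\xi$ is then a binary vector of weight $t-1$, and each $\eta$ is one of weight $t$. By (\ref{share}), the row sums of the positions are constant on $S$, as are the entries in the unused columns. After a further translation, $S$ consists of words of the stated kind. By its size, it contains all of them.
\end{proof}

\begin{pro}\label{four}
For $d_v=4$, every $[3,2]$-set of $\tG$ has size at least $24$.
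\end{pro}

\begin{proof}
Give each edge of $\Gamma$ the {\em surplus} $\varepsilon=|A|/s+|B|/k-24P$. By Lemma~\ref{order}, $|S|-24\geq\sum\varepsilon$. An edge that is not split has $\varepsilon=|A|/s+|B|/k>0$. A split edge with $k=1$ has $\varepsilon\geq0$, since (\ref{value}) gives $V\geq4\Phi_2(2)=24$. Any other edge is split with $(s,k)=(3,2)$, and has
\[
\varepsilon=|A|/3+|B|/2-2.
\]

Consider an edge of this last kind with $|B|\leq3$. Then $\tG(B)$ is a forest. By (b), each node of $B$ shares a check within $B$ in a row outside $\Lambda(B)$. So $B$ has at least two {\em leaves}, that is, nodes with $d_B(v)=1$. In each of the two rows of $\Lambda(B)$, a leaf shares its check with a node of column $j$ and with no other node of $B$. Hence $|A|$ is at least the number of leaves. It follows that $\varepsilon<0$ only if $|A|=|B|=2$, and then $\varepsilon=-1/3$. Call such an edge {\em bad}.

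Let $A$ meet a bad edge, so that $s=3$ and $|A|=2$. By Lemma~\ref{pair}, at most two of its edges are bad. An edge at $A$ that is not bad has $\varepsilon\geq2/3$, unless it is split with $k=2$ and $|B|=3$, in which case $\varepsilon=1/6$. (For $k=1$, note that $\varepsilon=|B|-22/3$ is nonnegative.) The total surplus at $A$ is therefore negative only if two edges are bad and the third has $\varepsilon=1/6$. The total is then $-1/2$.

Let $B$ be the other end of this third edge, and $i$ its label. Since $|A|=2$, the set $B$ has exactly two leaves, so it is a path. The two checks shared within $B$ belong to the leaves and lie outside $\Lambda(B)$. The middle node needs a third shared check, which must be shared with column $j$. This check is not in row $i$, because the row-$i$ checks of both nodes of $A$ belong to the leaves. So it is in the other row of $\Lambda(B)$, and the other neighbor $A'$ of $B$ has $|A'|\geq3$.

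The edge $A'B$ thus has surplus at least $1+3/2-2=1/2$, and $A'$ meets no bad edge. This surplus cancels the deficit at $A$. It is used for no other vertex, since $B$ has only two neighbors. Hence $\sum\varepsilon\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{absorb}]
In (i) and (iii), each node of an ABS has at least $t$ shared checks. The lower bounds follow from Theorem~\ref{main}, Proposition~\ref{four} and Lemma~\ref{transfer}.

For (i), take the words in which two letters occur $t$ times each. This set is connected, and each word has $t$ shared and $t-1$ private checks. The position of a private check in row $i$ has an entry $2$ in that row, and unit vectors in the other rows. The same is true of its neighbors outside the set. So an outside variable node has at most one unsatisfied check, and the set is fully absorbing. Lemma~\ref{transfer}, applied to the set together with any one adjacent variable node, carries this over to a generic lifting.

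In an arbitrary lifting, the image of this set lies in two columns and is therefore elementary. Each node keeps at least $t$ shared checks, so the image is an ABS. For the multiplicity, Proposition~\ref{unique} shows that the smallest ABSs are the cyclic shifts of one set for each pair of columns. The $N$ shifts are distinct when $N>a^*$ is prime.

For (iii), take the words of length $2t-1$ in which the letters $1$ and $2$ occur $t-1$ times each, and the letter $3$ occurs once, in one of the places $0,\ldots,t$. There are $(t+1)\binom{2t-2}{t-1}$ such words. If $u_0=3$, the allowed exchanges are with the places $1,\ldots,t$. Otherwise, they are with the $t$ places that hold a different letter. Each word thus has $t>d_v/2$ satisfied checks, and any component of the set gives an ABS by Lemma~\ref{transfer}. The ratio of the bounds is $(d_v+2)(d_v+4)/(8d_v+8)<(d_v+6)/8$.

For $t=3$, this construction has size $24$, which proves (ii). In an arbitrary lifting with $d_v=4$, the code defined by three of the rows has a nonzero codeword of weight at most $4!$~\cite{MD}. Each of its nodes has at least three satisfied checks out of four, so it is an ABS.
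\end{proof}

\section{Trapping Sets with Few Unsatisfied Checks}
\label{lets}

\subsection{Distance to a Codeword}

Theorem~\ref{main} constrains each variable node, whereas an $(a,b)$ class constrains only the total number of unsatisfied checks. We now treat classes with small $b$. Put
\[
m(b)=\max\Big\{0,\ \Big\lfloor\frac{b-2}{d_v-2}\Big\rfloor\Big\}.
\]

\begin{theo}\label{near}
Let the base graph be fully connected with $d_v\geq3$. Let $S$ be an $(a,b)$ TS of $\tG$, or of an $M$-generic lifting with $M\geq a$.
\begin{enumerate}
\item[(i)] If $b<6(d_v-2)$, then $S$ differs from a codeword, possibly empty, in at most $\mu=m(b)\leq5$ nodes.
\item[(ii)] If $b<2^{d_v-1}$, the same holds with $\mu=b/2$.
\end{enumerate}
In either case, $a\leq\mu$ or $a\geq(d_v+1)!-\mu$. The values $0<b<d_v$ do not occur.
\end{theo}

\begin{lem}\label{small}
An $(a,b)$ TS of $\tG$ with $a\geq1$ satisfies $b\geq a(d_v-\log_2a)$. If $a\leq5$, then $b\geq a(d_v-2)+2$. If $a=6$, or if $d_v\geq4$ and $6\leq a\leq19$, then $b\geq6(d_v-2)$.
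\end{lem}

\begin{proof}
We bound the number of private checks, which is at most $b$. The first claim follows from Lemma~\ref{cube}. Deleting a node with $d$ shared checks lowers the number of private checks by at least $d_v-2d$. By Theorem~\ref{main}, a set of size at most $5$ has a node with $d\leq1$. This gives the second claim by induction.

Let $a=6$. If some node has $d\leq1$, delete it and use the second claim. Otherwise, (\ref{maineq}) with $t=2$ forces $d=2$ at every node, and there are $6(d_v-2)$ private checks. Finally, a set of size at most $19$ has a node with $d\leq2$. For $d_v\geq4$, we delete such nodes until six remain.
\end{proof}

The next lemma is a small case of Kruskal-type results on dependent product tensors (see~\cite{LP}). We prove it directly.

\begin{lem}\label{tensor}
Consider $n$ distinct tuples of nonzero vectors over $\F_2$, with $1\leq n\leq5$, whose tensor products add up to zero. Then two of the tuples differ in exactly one coordinate.
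\end{lem}

\begin{proof}
Over $\F_2$, a nonzero product tensor determines its factors, so $n\geq3$. Group the tuples by a coordinate on which they are not all equal. The relation becomes $\sum_{l=1}^qy_l\otimes F_l=0$, with $q\geq2$ distinct nonzero vectors $y_l$. If some $F_l$ is zero, apply induction to that group. Otherwise, we use
\[
\dim\mathrm{span}\{y_l\}+\dim\mathrm{span}\{F_l\}\leq q.
\]
The first dimension is at least two, and at least three if $q\geq4$. So $q\geq3$. For $q=3,4$, all the $F_l$ are equal, and for $q=5$, two of them are equal. In particular, if $n=3$, all three tuples agree outside one coordinate.

We obtain two groups of size one with the same $F_l$, which proves the claim, unless the group sizes are $2,2,1$. In that case, a group of size two and the group of size one give a vanishing sum of three product tensors in the remaining coordinates. These three are necessarily distinct. By the case $n=3$, the two tuples in the larger group differ in exactly one coordinate.
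\end{proof}

\begin{proof}[Proof of Theorem~\ref{near}]
We work in $\tG$ and put $T=\partial S$. We prove two claims:
\begin{itemize}
\item[(I)] If $|T|<6(d_v-2)$, then $T=\partial C$ for some $C$ with $|C|\leq5$.
\item[(II)] If $|T|<2^{d_v-1}$, then $T=\partial C$ for some $C$ with $|C|<2^{d_v-2}$.
\end{itemize}
The induction is on $d_v$ and then on $|T|$. The case $T=\emptyset$ is trivial. Otherwise, choose a component of $\tG$ that meets $T$, and let $S_0$ and $T_0=\partial S_0$ be the parts of $S$ and $T$ in it.

For the checks $(i,z)$ of one component, the column sums of $z$ are constant, and the vector of row sums is a constant plus $e_i$. So a check of $T_0$ is determined by its position. Moreover, two distinct checks of $T_0$ whose positions differ only in column $j$ differ by some $e_{ij}-e_{i'j}$, and thus have a common variable node.

\noindent\underline{Case $d_v=3$:} Let $R=\F_2[Y_1^{\pm1},Y_2^{\pm1},Y_3^{\pm1}]/(Y_1+Y_2+Y_3)$. By unique factorization in $\F_2[Y_1,Y_2]$, distinct monomials are distinct nonzero elements of $R$. Assign to the check $(i,z)$ the tensor $\bigotimes_jY_1^{z_{1j}}Y_2^{z_{2j}}Y_3^{z_{3j}}$ over $\F_2$. The tensors of the three checks of any variable node add up to zero, and hence so do those of $T_0$.

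If $|T|\leq5$, Lemma~\ref{tensor} gives a variable node $v$ with at least two checks in $T$. Then $|T+\partial\{v\}|<|T|$. By induction, $T=\partial C$ with $|C|\leq6$, and Lemma~\ref{small} excludes $|C|=6$. This proves (I). If $|T|<4$, the same lemma gives $|C|\leq1$, which is (II).

\noindent\underline{Case $d_v\geq4$:} We slice along one row, as is done for polynomials in~\cite{DKW}. For a row $i$, group the checks of $T_0$ outside row $i$ by the $i$th row $y$ of their positions. Call the nonempty groups {\em slices}. When row $i$ is deleted from the base graph, a slice becomes the set of unsatisfied checks of a set of variable nodes, namely those nodes of $S_0$ whose positions have $i$th row $y$.

Some slice $F$ satisfies
\begin{equation}\label{slice}
|F|\leq\max\{|T|/2,\ d_v-1\}.
\end{equation}
This is clear if some row has two or more slices. Otherwise, two checks of $T_0$ in the same row have positions that agree in all other rows, and so they coincide by the column sums. Every slice then has at most $d_v-1$ checks.

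Let $i$ and $y$ correspond to $F$. In both claims, induction on $d_v$ will provide a small set $C'$, whose positions have $i$th row $y$, such that the part of $\partial C'$ outside row $i$ is $F$. For such a set,
\begin{equation}\label{drop}
|T+\partial C'|\leq|T|-|F|+|C'|.
\end{equation}

For (I), inequality (\ref{slice}) gives $|F|\leq3d_v-7<6(d_v-3)$. So we can take $1\leq|C'|\leq5$. Lemma~\ref{small}, for $d_v-1$ rows, gives $|F|\geq|C'|(d_v-3)+2$. Hence $|C'|\leq3$ and $|C'|<|F|$. By (\ref{drop}) and induction on $|T|$, we get $T=\partial C$ with $|C|\leq8$. Lemma~\ref{small} excludes $6\leq|C|\leq8$.

For (II), inequality (\ref{slice}) gives $|F|<2^{d_v-2}$. So we can take $|C'|<2^{d_v-3}$, and Lemma~\ref{small} gives $|F|>2|C'|$. By (\ref{drop}) and induction on $|T|$, we get $T=\partial C$ with $|C|<2^{d_v-1}$. The concave function $a(d_v-\log_2a)$ equals $2^{d_v-1}$ at both $a=2^{d_v-2}$ and $a=2^{d_v-1}$. Lemma~\ref{small} therefore excludes $|C|\geq2^{d_v-2}$. This proves both claims.

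Now $S+C$ is a codeword, and Lemma~\ref{small} gives $|C|\leq\mu$. If this codeword is empty, then $a\leq\mu$. Otherwise it is an SS, and Theorem~\ref{main} gives $a\geq(d_v+1)!-\mu$. If $b<d_v$, then (i) applies with $m(b)=0$, so $b=0$. For a generic lifting, lift $S$ by Lemma~\ref{transfer}, and project the resulting codeword back with multiplicities taken modulo two.
\end{proof}

\subsection{Leafless Elementary Trapping Sets (LETS)}

\begin{theo}\label{range}
In a generic lifting of the fully connected base graph with $d_c>d_v\geq3$, the smallest LETS with at most $b_{\max}$ unsatisfied checks has size
\[
\begin{cases}
(d_v+1)!-m(b_{\max}),&0\leq b_{\max}<6(d_v-2),\\
6,&b_{\max}\geq6(d_v-2).
\end{cases}
\]
\end{theo}

\begin{proof}
By Theorem~\ref{main} and Lemma~\ref{transfer}, every LETS has size at least six. The six orderings of three distinct letters form a $(6,6(d_v-2))$ LETS. This settles the second case. In the first case, the lower bound follows from Theorem~\ref{near}(i).

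For the upper bound, put $m=m(b_{\max})$. Take the codeword formed by all orderings of $d_v+1$ letters, and delete a path of $m$ of its variable nodes. The remaining set is elementary. It has $m(d_v-2)+2\leq b_{\max}$ unsatisfied checks if $m\geq1$, and none if $m=0$.

Every cycle has at least six variable nodes. If $d_v=3$, then $m\leq3$, so each remaining node loses at most one shared check. If $d_v\geq4$, then $m\leq5$, so each loses at most two. The set is therefore leafless. Lemma~\ref{transfer}, applied to the whole codeword, carries it to the lifting.
\end{proof}

\section{Numerical results}
\label{num}

Table~\ref{values} evaluates the theorems for small degrees. No simulation is involved. The upper bound $90$ for $d_v=6$ improves on Theorem~\ref{absorb}(iii). It comes from the words of length six in which three letters occur twice each, since each such word has four satisfied checks.

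\begin{table}[ht]
\centering
\caption{Sizes of the smallest TSs in generic liftings of fully connected base graphs}
\label{values}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
$d_v$ & 3 & 4 & 5 & 6 & 7\\ \hline\hline
ABS & 6 & 24 & 20 & 70--90 & 70\\ \hline
SS & 24 & 120 & 720 & 5040 & 40320\\ \hline
LETS with $b<6(d_v-2)$ & 21 & 116 & 715 & 5035 & 40315\\ \hline
\end{tabular}
\end{table}

For $d_v=3$, the ranges $(a_{\max},b_{\max})=(22,3)$, $(21,4)$ and $(20,5)$ are free of LETSs, while the classes $(23,3)$, $(22,4)$, $(21,5)$ and $(6,6)$ persist. Raising the variable degree from four to five lowers the best possible size of the smallest ABS from $24$ to $20$. For large prime $N$, a generic $(5,10)$-regular lifting has exactly $45N$ ABSs of size $20$, all in the $(20,40)$ class. In the unstructured ensemble with the same degrees, the average number of ABSs of that size tends to zero~\cite{DB}.

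\section{Conclusion}
\label{conc}

For a fixed base graph without parallel edges, the structures that persist in random cyclic liftings are those of the maximal abelian cover, and Theorem~\ref{main} bounds their size. For fully connected base graphs, we obtained the exact size of the smallest SS, of the smallest LETS with any given bound on the number of unsatisfied checks, and of the smallest ABS when $d_v$ is odd or equal to four. The values for SSs and for these ABSs are also the best that any cyclic lifting can achieve.

Three questions remain open. The first is the exact size of the smallest ABS for even $d_v\geq6$. The second is the extension to base graphs with parallel edges, where a check can have several neighbors in one column. The third is the smallest lifting degree at which the optimal values can be reached. The constants in our $O(1/N)$ terms are large, and the lower bounds are not asserted for the lifting degrees used in practice.

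\end{document}
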